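# A Finite-Sample Schoenberg Theorem and the Equivalence of Distance and Kernel Methods in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schoenberg's theorem identifies the functions of Euclidean distance that are positive definite on every point set. A statistical procedure needs positive definiteness only on the observed sample. In this paper, we characterize this weaker property for $n$ random points in dimension $p$. For every integer $k\ge0$ and $p^k\ll n\ll p^{k+1}$, the criterion is a truncated Stieltjes moment problem in the first $2k$ derivatives, and it is the same across a large class of distributions. Each distance that strictly satisfies the centered criterion is spectrally equivalent, up to a ridge, to exactly one mixture of $k$ Gaussian kernels. The same derivatives decide when two tests are equivalent. For pooled data in this class, the energy statistic and the Gaussian kernel statistic with median bandwidth agree asymptotically under every alternative when $n\ll p^{3/2}$, but not when $n\gg p^{3/2}$. We also show that the kernel "maximum distance minus distance" loses positive definiteness on Gaussian data at $n\sim8\sqrt{p\log p}$.

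## 1 Introduction

Distance covariance [21] measures dependence through pairwise Euclidean distances. The Hilbert–Schmidt independence criterion [7] does so through a kernel, most often the Gaussian kernel with the median distance as bandwidth. Given independent pairs $(X_i,Y_i)\sim F_{XY}$, both test
$$H_0:F_{XY}=F_XF_Y\qquad\text{against}\qquad H_A:F_{XY}\ne F_XF_Y .$$
When $Y$ is a binary label, they reduce to the energy statistic and the maximum mean discrepancy. The same matrices are used in regression and clustering, where positive definiteness matters.

Sejdinovic et al. [17] converted every metric of negative type into a kernel by fixing a base point. Shen and Vogelstein [18] sought a kernel that is also translation invariant and rank preserving. They proposed subtracting each distance from the largest distance in the sample, and showed that permutation p-values are unchanged. Their construction raises two questions.

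First, it is meant to be a kernel only on the sample, so Schoenberg's classification [16] does not apply. Which functions of distance are kernels on a sample? Theorem 2(4) of [18] asserts that theirs is a kernel for every metric of negative type, but this fails even for Euclidean data (Section 4.1). Second, as they point out, these transformations do not identify the Euclidean distance with the Gaussian kernel. When are these two default choices interchangeable?

The closest work on the first question concerns kernel random matrices. El Karoui [4] approximated distance-based kernel matrices in operator norm for $n\asymp p$. Polynomial sample sizes were treated for the sphere and the hypercube in [5, 11], and for inner-product kernels on Gaussian or Gaussian-like data in [10, 14]; see also [3]. On the second question, different kernels are known to give the same leading behavior when the dimension is very large [25] or the data are Gaussian [8]. Yan and Zhang [24] showed, in a two-sample factor model, how the detectable moment differences depend on the sample size and how derivatives of the kernel enter the power.

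In this paper, we answer both questions at every polynomial order. The main tool is an expansion of radial kernel matrices with small *relative* error. It requires only a Poincaré inequality and holds for all $n\ll p^{k+1}$, with no logarithmic margin. The fluctuations of $|X_i|$, which are absent on the sphere and the hypercube, turn positivity into a moment problem. Gaussian quadrature then supplies a bijection between distances and kernels. We leave open the boundary cases in which the moment matrix is singular or $n$ is a constant multiple of a threshold power. Section 4 gives worked examples, and the proofs are collected in the appendix.

## 2 Background

### High-Dimensional Data

Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^p$, normalized so that $EX=0$ and $E|X|^2=p$. Limits are taken as $p\to\infty$, with $n\ge4$ bounded by a fixed power of $p$. We write $a\ll b$ for $a/b\to0$, and w.h.p. for "with probability tending to one."

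**Definition 1.** We use two conditions, in which $C_0$ does not depend on $p$.

**(A)** $X$ satisfies the Poincaré inequality $\operatorname{Var}\varphi(X)\le C_0E|\nabla\varphi(X)|^2$ for all smooth $\varphi$.

**(B)** $X=X_0+\Gamma\xi$, where $X_0$ and $\xi$ are independent centered vectors in $\mathbb R^p$ satisfying that inequality. The coordinates of $\xi$ are i.i.d. from a fixed law of variance one. The matrix $\Gamma$ satisfies $\|\Gamma\|\le C_0$ and $\|\Gamma\|_F^2\ge p/C_0$. The case $X_0=0$ is allowed.

Condition (A) covers uniformly log-concave laws, Lipschitz images of Gaussian vectors, and the sphere. Condition (B) implies (A) with another constant. It covers Gaussian data with bounded covariance, and i.i.d. uniform or exponential coordinates. It also covers any law satisfying (A), after a fixed amount of Gaussian noise is added and the result is rescaled.

### Profiles and Moment Matrices

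Write $\mathbf I$ for the identity, $\mathbf J$ for the matrix of ones, $\mathbf H=\mathbf I-\mathbf J/n$, and $\mathbf D_{ij}=|X_i-X_j|$.

**Definition 2.** A *profile* is a measurable function $f:[0,\infty)\to\mathbb R$ that is smooth near $1$ and bounded in absolute value by a polynomial. Put
$$\mathbf K_f(i,j)=f\Big(\frac{|X_i-X_j|^2}{2p}\Big),\qquad m_j=m_j(f)=(-1)^jf^{(j)}(1).$$
For an integer $k\ge0$, define
$$\mathbf M_0=(m_{a+b})_{0\le a,b\le k},\qquad \mathbf M_1=(m_{a+b+1})_{0\le a,b<k},\qquad \gamma=f(0)-\sum_{j=0}^k\frac{m_j}{j!}.$$
The *moment matrix* is $\mathcal M_k(f)=\operatorname{diag}(\mathbf M_0,\mathbf M_1,\gamma)$. Deleting its first row and column gives the *centered moment matrix* $\mathcal M_k^\circ(f)$.

Distances enter with a minus sign, so the Euclidean distance has profile $-\sqrt s$. A *Gaussian mixture* is a profile $\sum_i\omega_ie^{-t_is}$ with $\omega_i>0$ and distinct $t_i>0$.

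Theorems 1, 2(1) and 3 also hold when $f$ is replaced by a data-dependent $f_n$. We require that, in probability, $f_n(0)\to f(0)$ and $f_n\to f$ in $C^{2k+2}$ on a fixed neighborhood of $1$. The Gaussian kernel $\exp\{-|X_i-X_j|^2/(2\,\mathrm{median}(\mathbf D)^2)\}$ is of this kind, with $f(s)=e^{-s/2}$.

### The Test Statistic

Let $l(y,y')=\langle\eta(y),\eta(y')\rangle$ be a kernel on the response, with $\eta$ taking values in a separable Hilbert space. Normalize it so that $E\eta(Y)=0$ and $E|\eta(Y)|^2=1$. The doubly centered negative of a metric of negative type is such a kernel, after scaling [17]. With $\mathbf L_{ij}=l(Y_i,Y_j)$, the unbiased statistic is
$$T_f=\frac{(n-4)!}{n!}\sum_{i,j,q,r\text{ distinct}}\mathbf K_f(i,j)\,(\mathbf L_{ij}+\mathbf L_{qr}-2\mathbf L_{iq})=\frac{\operatorname{trace}(\mathbf C^{\mathbf K}\mathbf C^{\mathbf L})}{n(n-3)}.$$
Here $\mathbf C^{\mathbf K}$ and $\mathbf C^{\mathbf L}$ are the orthogonal projections of $\mathbf K_f$ and $\mathbf L$ onto the symmetric matrices with zero diagonal and zero row sums [19, 20]. Write $T_f^\pi$ for the statistic after a uniformly random permutation $\pi$ of the responses.

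Set $\nu=(E\,l(Y,Y')^4)^{1/4}$, which we assume bounded, and $\sigma=\nu/(n\sqrt p)$. For balanced binary labels, $\nu=1$, and $\sigma$ is the order of the null standard deviation of $T_f$ when $m_1\ne0$.

## 3 Main Results

We first characterize the profiles that are kernels on the sample. We then derive the bijection, its consequence for testing, and the constant needed to make the distance itself a kernel.

### 3.1 The Finite-Sample Schoenberg Theorem

**Theorem 1.** *Fix $k\ge0$ and a profile $f$.*

1. *Assume (A) and $n\ll p^{k+1}$. If $\mathcal M_k(f)$ is positive definite, then so is $\mathbf K_f$ w.h.p.*
2. *Assume (B) and $n\gg p^k$. If $\mathcal M_k(f)$ has a negative eigenvalue, then so does $\mathbf K_f$ w.h.p.*

*Both statements hold for the quadratic form of $\mathbf K_f$ on vectors with zero sum, with $\mathcal M_k^\circ(f)$ in place of $\mathcal M_k(f)$.*

The two Hankel blocks are positive definite exactly when $(m_0,\dots,m_{2k})$ is interior to the cone of moment sequences of measures on $[0,\infty)$ [15]. Each further factor of $p$ in the sample size therefore exposes two more derivatives. The centered version is the criterion for negative type.

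For profiles analytic on $(0,\infty)$, the limit $k\to\infty$ is Schoenberg's classification. Indeed, if every $\mathcal M_k(f)$ is positive semidefinite, Stieltjes' theorem gives $m_j=\int t^j\,d\mu$. The conditions $\gamma\ge0$ give $\int e^t\,d\mu\le f(0)$. Hence $f(s)=\int e^{-ts}e^t\,d\mu(t)$ for $s>0$.

### 3.2 The Bijection between Distances and Gaussian Mixtures

Write $\mathbf K\simeq\mathbf K'$ if, for every $\varepsilon>0$, w.h.p.
$$(1-\varepsilon)\mathbf H\mathbf K'\mathbf H\preceq\mathbf H\mathbf K\mathbf H\preceq(1+\varepsilon)\mathbf H\mathbf K'\mathbf H .$$
This matches every centered quadratic form, and every eigenvalue, up to a factor $1+o(1)$.

**Theorem 2.** *Assume (B), $k\ge1$ and $p^k\ll n\ll p^{k+1}$. Let $g$ be a profile with $\mathcal M_k^\circ(g)\succ0$.*

1. *$\mathbf K_f\simeq\mathbf K_g$ if and only if $\mathcal M_k^\circ(f)=\mathcal M_k^\circ(g)$.*
2. *Exactly one Gaussian mixture $\hat g$ with at most $k$ components satisfies $\mathbf K_{\hat g}+\lambda\mathbf I\simeq\mathbf K_g$ for some real constant $\lambda$. It has $k$ components and is determined by $m_j(\hat g)=m_j(g)$ for $1\le j\le2k$.*
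3. *The Euclidean profile $g=-\sqrt s$ satisfies the hypothesis for every $k$. Its nodes $t_1,\dots,t_k$ are the zeros of the Laguerre polynomial $L_k^{(-1/2)}$.*

Every mixture with $k$ components is its own image. So $g\mapsto\hat g$ is a bijection from equivalence classes, taken modulo a ridge, onto these mixtures. The ridge has no effect on $T_f$. The kernel $\hat g$ has the properties sought in [18]: it is nonnegative, translation invariant, rank preserving for the Euclidean distance, positive definite, and characteristic.

### 3.3 The Equivalence of Tests

**Theorem 3.** *Let $k\ge1$, $\mathcal M_k^\circ(g)\succ0$, and $m_1(f)=m_1(g)$.*

1. *Assume (A), $n\ll\nu p^{k+1/2}$, and $m_j(f)=m_j(g)$ for $1\le j\le2k$. Then, for every sequence of joint laws of $(X,Y)$,*
$$T_f-T_g=o_P(\sigma+|T_g|),\qquad T_f^\pi-T_g^\pi=o_P(\sigma),\qquad T_g^\pi=O_P(\sigma).$$
2. *Assume (B), $n\gg p^{k-1/2}$, and $m_j(f)\ne m_j(g)$ for some $1\le j\le2k$. Then there are balanced binary labels $Y$ for which, in probability, $T_g/\sigma\to\infty$ and $T_f/T_g$ tends to a constant other than $1$. If $f$ is a mixture of fewer than $k$ Gaussians, this constant can be made $0$.*

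The condition $m_1(f)=m_1(g)$ only puts the two null distributions on the same scale. In part 1, the permutation p-values differ by $o_P(1)$ provided the permutation law has no atoms in the limit. This proviso means that $\sup_bP_\pi(|T_g^\pi/\sigma-b|\le\varepsilon_p)\to0$ in probability whenever $\varepsilon_p\to0$.

### 3.4 The Least Additive Constant

Let $c_n^*$ be the least $c$ for which $c\mathbf J-\mathbf D\succeq0$. This is the maximal energy of Alexander and Stolarsky [1]. The kernel of [18] is positive semidefinite exactly when $c_n^*\le\max(\mathbf D)$.

**Theorem 4.**

1. *Assume (B), $k\ge0$ and $p^k\ll n\ll p^{k+1}$. Then*
$$\frac{c_n^*}{\max(\mathbf D)}\longrightarrow 4^k\Big/\binom{2k}{k}\quad\text{in probability.}$$
2. *Let $X$ be standard Gaussian and $n/\sqrt{p\log p}\to c\in(0,\infty)$. Then $\max(\mathbf D)\mathbf J-\mathbf D$ is positive semidefinite w.h.p. if $c<8$, and indefinite w.h.p. if $c>8$.*

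The limit in part 1 equals the maximal energy of the unit ball of $\mathbb R^{2k+1}$, computed in [9].

## 4 Examples

### 4.1 A Thirteen-Point Counterexample

Take the origin and the twelve coordinate vectors of $\mathbb R^{12}$, so that $\max(\mathbf D)=\sqrt2$. For $v=(-7,2,\dots,2)$,
$$v^T(\sqrt2\,\mathbf J-\mathbf D)v=336-239\sqrt2<0 .$$
The proof in [18] replaces each row sum by an upper bound although its coefficient may have either sign. The equality of p-values proved there is unaffected.

### 4.2 The Euclidean Distance and the Median Heuristic

Under (B), Theorems 2 and 4 give the following values.

| Sample size | Limit of $c_n^*/\max(\mathbf D)$ | Nodes of the equivalent mixture |
|---|---|---|
| $p\ll n\ll p^2$ | $2$ | $1/2$ |
| $p^2\ll n\ll p^3$ | $8/3$ | $(3\pm\sqrt6)/2$ |

In the first row, $\hat g(s)=\sqrt e\,e^{-s/2}$ and $\lambda=2-\sqrt e$. The median distance is thus asymptotically the only bandwidth at which the Gaussian kernel reproduces the distance matrix.

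For two-sample testing, Theorem 3 shows that this kernel is equivalent to the energy statistic for $n\ll p^{3/2}$. Every other fixed multiple of the median fails once $n\gg p^{1/2}$, and the median itself fails once $n\gg p^{3/2}$.

### 4.3 Kernels That Hold up to a Given Sample Size

Assume (B). The profile $(1-s/R)_+^b$, with $R>1$ and $b>0$, has $\mathcal M_0\succ0$ and $m_0m_2<m_1^2$. It is a kernel on the sample for $n\ll p$, and not for $n\gg p$. Since $8/3<3<16/5$, the matrix $3\max(\mathbf D)\mathbf J-\mathbf D$ is positive definite for $n\ll p^3$ and indefinite for $n\gg p^3$.

# APPENDIX

## A Proofs

Constants $C$ and $c>0$ do not depend on $n$ or $p$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|V\|_q=(E|V|^q)^{1/q}$. A prime denotes an independent copy. We use the standard facts that a Poincaré inequality gives finite moments of all orders, and is stable under products, Lipschitz maps, and densities bounded above and below [2].

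### A.1 Preliminary Lemmas

Put
$$x=\frac X{\sqrt p},\quad u=\frac{1-|x|^2}2,\quad z=(u,x),\quad \theta_{a\ell}(z)=\frac{u^ax^{\otimes\ell}}{a!\sqrt{\ell!}},\quad\rho=p^{-(k+1)/2}.$$
Then $|X-X'|^2/(2p)=1-w$, where $w=u+u'+\langle x,x'\rangle$. Taylor's formula gives
$$f(1-w)=\sum_{a+b+\ell\le2k+1}m_{a+b+\ell}\langle\theta_{a\ell}(z),\theta_{b\ell}(z')\rangle+r(w),\qquad |r(w)|\le C|w|^{2k+2}(1+|w|)^C. \tag{1}$$

Call $(a,\ell)$ *low* if $a+\ell\le k$, and *high* otherwise. Let $\psi(z)$ be the concatenation of the low features. Its dimension is at most $Cp^k$. For $\tau=(\tau_{a\ell})$ in the same space, set
$$Q_f(\tau)=\sum_{\ell=0}^k\sum_{a,b=0}^{k-\ell}m_{a+b+\ell}\langle\tau_{a\ell},\tau_{b\ell}\rangle .$$
Each matrix $(m_{a+b+\ell})_{a,b\le k-\ell}$ is a principal submatrix of $\mathbf M_0$ or $\mathbf M_1$, and only $\ell=0$ uses the first row of $\mathbf M_0$. Hence
$$Q_f(\tau)\ge c|\tau|^2\quad\text{if }\mathcal M_k(f)\succ0,\text{ or if }\mathcal M^\circ_k(f)\succ0\text{ and }\tau_{00}=0. \tag{2}$$

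Let $V$ be a centered vector-valued polynomial in $x$. The Poincaré inequality gives $\|V\|_2\le Cp^{-1/2}\|\nabla_xV\|_2$. For $q=4,8,\dots$, applying it to $|V|^{q/2}$ and using Hölder's inequality gives
$$\|V\|_q^2\le\|V\|_{q/2}^2+C_qp^{-1}\|\nabla_xV\|_q^2 .$$
By induction, $\|V\|_q\le C_qp^{-1/2}\|\nabla_xV\|_q$, and in particular $\|x\|_q\le C_q$. Since $\nabla_xu=-x$, every vector-valued polynomial $\Lambda$ on $\mathbb R^{p+1}$ satisfies
$$\|\Lambda(z)-E\Lambda(z)\|_q\le C_qp^{-1/2}\|(\nabla\Lambda)(z)\|_{2q}. \tag{3}$$

For $y=z-Ez$, this yields $\|y\|_q\le C_q$ and $\|\langle y,y'\rangle\|_q\le C_qp^{-1/2}$. As $Ey=0$, we get $|Ey^{\otimes i}|^2=E\langle y,y'\rangle^i\le C_i/p$ for all $i\ge1$. Therefore
$$|Ez^{\otimes i}-(Ez)^{\otimes i}|\le C_ip^{-1/2}. \tag{4}$$
So far we have used only the Poincaré inequality and $E|x|^2\le C$. Under (A) we also have $Ez=0$, so
$$\|u\|_q+\|w\|_q\le C_qp^{-1/2},\qquad\|r(w)\|_2\le C\rho^2. \tag{5}$$
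Since $n$ is polynomial in $p$, taking $q$ large gives $\max_i|u_i|+\max_{i\ne j}|w_{ij}|=o_P(1)$.

The first lemma iterates the Poincaré inequality, a device familiar from higher-order concentration [6].

**Lemma 1.** *Assume (A). For each fixed high $(a,\ell)$, we can write $\theta_{a\ell}=L\psi+\phi$, where $L$ is a deterministic linear map and*
$$\|L\|\le Cp^{-1/2},\qquad\|\langle S,\phi(z)\rangle\|_4\le C\rho|S|\quad\text{for every tensor }S.$$

*Proof.* Put $j=a+\ell>k$. As a polynomial on $\mathbb R^{p+1}$, the function $\Pi=\langle S,\theta_{a\ell}\rangle$ equals $\langle S_j,z^{\otimes j}\rangle$ for a symmetric tensor with $|S_j|\le|S|$. We seek $\Pi_0=\sum_{d\le k}\langle S_d,z^{\otimes d}\rangle$ such that $E\nabla^i(\Pi-\Pi_0)(z)=0$ for $0\le i\le k$. With a dot denoting contraction, these equations are
$$\sum_{d=i}^k\frac{d!}{(d-i)!}\,S_d\cdot Ez^{\otimes(d-i)}=\frac{j!}{(j-i)!}\,S_j\cdot Ez^{\otimes(j-i)} .$$
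The system is triangular. Solving downward from $i=k$ and using (4), we obtain symmetric tensors $S_d$, linear in $S$, with $|S_d|\le Cp^{-1/2}|S|$. Thus $\Pi_0=\langle S,L\psi\rangle$ with $\|L\|\le Cp^{-1/2}$.

Now apply (3) to $\nabla^i(\Pi-\Pi_0)$ for $i=0,\dots,k$ in turn. This gives
$$\|\Pi-\Pi_0\|_4\le C\rho\,\|\nabla^{k+1}\Pi\|_{2^{k+3}}\le C\rho|S|.\qquad\square$$

The next lemma combines the usual decoupling of a Gram matrix [23] with a theorem of Tikhomirov, which removes the logarithmic factor.

**Lemma 2.** *Let $\phi_1,\phi_2,\dots$ be i.i.d. vectors with $\|\langle S,\phi_1\rangle\|_4\le\delta|S|$ for all $S$, and $E\max_{i\le2n}|\phi_i|^4\le C$. Let $\mathbf G$ be the Gram matrix of $\phi_1,\dots,\phi_n$ with its diagonal set to zero. If $n\delta^2\to0$, then $E\|\mathbf G\|\to0$.*

*Proof.* We use the following case of the main theorem of [22]. If $\zeta_1,\dots,\zeta_{2n}\in\mathbb R^n$ are i.i.d., centered and isotropic, with $\sup_{|b|=1}E\langle\zeta_1,b\rangle^4\le B$, then
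$$\Big\|\sum_j\zeta_j\zeta_j^T\Big\|\le C_B\big(n+\max_j|\zeta_j|^2\big)$$
with probability at least $1-1/n$.

It follows that any i.i.d. vectors $y_j\in\mathbb R^n$ with $\|\langle y_1,b\rangle\|_4\le|b|$ satisfy
$$E\big\|[y_1,\dots,y_{2n}]\big\|\le C\big(\sqrt n+E\max_j|y_j|\big). \tag{6}$$
Indeed, take $\zeta_j=\epsilon_jy_j+N_j$, with independent random signs $\epsilon_j$ and independent $N_j\sim N(0,\mathbf I-Ey_1y_1^T)$. By Jensen's inequality, this does not decrease the expected norm. Also $E\max_j|N_j|\le C\sqrt n$. The exceptional event contributes at most $\sqrt{2n}$ by Cauchy–Schwarz, because $E\sum_j|\zeta_j|^2=2n^2$.

Let $\Phi$ have rows $\phi_1,\dots,\phi_n$. The matrix $\mathbf G$ is four times the average, over subsets $I\subseteq[n]$, of its restriction to $I\times I^c$. Each restriction has the law of a submatrix of $[\Phi\phi_1',\dots,\Phi\phi_{2n}']$. Given $\Phi$, these columns are i.i.d., and their unit marginals have $L^4$ norm at most $\delta\|\Phi\|$. So (6) gives
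$$E\|\mathbf G\|\le C\big(\sqrt n\,\delta\,E\|\Phi\|+E\max_j|\Phi\phi_j'|\big).$$

Given $\phi_j'$, the variable $|\Phi\phi_j'|^2$ has mean at most $n\delta^2|\phi'_j|^2$ and variance at most $n\delta^4|\phi'_j|^4$. Bounding the largest deviation by the root of the sum of squared deviations gives $E\max_j|\Phi\phi_j'|^2\le Cn\delta^2$. Also $\|\Phi\|^2\le\max_i|\phi_i|^2+\|\mathbf G\|$. Hence
$$E\|\mathbf G\|\le C\sqrt n\,\delta\,\big(1+\sqrt{E\|\mathbf G\|}\big),$$
which proves the claim. $\square$

**Lemma 3.** *Assume (A).*

1. *Let $n\ll p^{k+1}$. Uniformly over $v\in\mathbb R^n$, with $\tau=\sum_iv_i\psi(z_i)$,*
$$v^T\mathbf K_fv=Q_f(\tau)+\gamma|v|^2+o_P(1)\,(|\tau|^2+|v|^2).$$
2. *For every square integrable $h(X)$, with $\tau=E[h\psi]$,*
$$\big|E[h(X)h(X')f(1-w)]-Q_f(\tau)\big|\le C\big(p^{-1/2}|\tau|^2+\rho|\tau|\,\|h\|_2+\rho^2\|h\|_2^2\big).$$

*Proof.* For part 1, normalize so that $|\tau|^2+|v|^2=1$, and define $\tau_{a\ell}=\sum_iv_i\theta_{a\ell}(z_i)$ for high indices as well. On the diagonal, $w=1$. So (1) gives
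$$v^T\mathbf K_fv=\sum_{a+b+\ell\le2k+1}m_{a+b+\ell}\langle\tau_{a\ell},\tau_{b\ell}\rangle+r(1)|v|^2+\sum_{i\ne j}v_iv_jr(w_{ij}).$$
By (5), the matrix in the last sum has Frobenius norm $O_P(n\rho^2)=o_P(1)$.

Fix a high $(a,\ell)$ and take $\phi$ from Lemma 1. We have $|\theta_{a\ell}|^2=u^{2a}(1-2u)^\ell/(a!^2\ell!)$ and $\|L\psi\|_q\le C_qp^{-1/2}$. Hence
$$\big\||\phi|^2-1_{\{a=0\}}/\ell!\big\|_q\le C_qp^{-1/2}.$$
Taking $q$ large, the maximum of this deviation over $2n$ points tends to zero in $L^2$. By Lemma 2, the Gram matrix of the $\phi(z_i)$ is therefore $1_{\{a=0\}}\mathbf I/\ell!+o_P(1)$ in operator norm. Since $\tau_{a\ell}=L\tau+\sum_iv_i\phi(z_i)$, we get, uniformly in $v$,
$$|\tau_{a\ell}|^2=1_{\{a=0\}}|v|^2/\ell!+o_P(1).$$

Consider a term of the expansion that is not in $Q_f$, and suppose by symmetry that $a\ge b$. Then $(a,\ell)$ is high. If $a\ge1$, the term is $o_P(1)$. Otherwise $a=b=0$ and $\ell>k$, and the term is $m_\ell|v|^2/\ell!+o_P(1)$. Finally,
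$$r(1)+\sum_{\ell=k+1}^{2k+1}\frac{m_\ell}{\ell!}=\gamma .$$
The same proof covers a data-dependent $f_n$, because its Taylor coefficients converge and $\max_{i\ne j}|w_{ij}|=o_P(1)$.

For part 2, Lemma 1 gives $|E[h\theta_{a\ell}]|\le Cp^{-1/2}|\tau|+C\rho\|h\|_2$ for high indices. Insert this in (1). The remainder contributes at most $\|r(w)\|_2\|h\|_2^2$. $\square$

The last two lemmas show that the sample realizes every direction of the Hankel blocks.

**Lemma 4.** *Assume (B). Fix $\ell\in\{0,1\}$ with $\ell\le k$, and a vector $\mathbf c=(c_a)_{0\le a\le k-\ell}$. There is a function $h(X)$ with $|h|\le Cp^{k/2}$ such that $\tau=E[h\psi]$ is bounded and*
$$Q_f(\tau)\to\mathbf c^T\mathbf M_\ell(f)\,\mathbf c\qquad\text{for every profile }f.$$
*Moreover, $Eh=c_0$ if $\ell=0$, and $Eh=0$ if $\ell=1$.*

*Proof.* The Poincaré inequality rules out two-point laws, so $1,\xi_1,\xi_1^2$ are linearly independent. Hence there are bounded functions $\chi_1,\chi_2$ with $E[\chi_i(\xi_1)\xi_1^j]=1_{\{i=j\}}$ for $j=0,1,2$.

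By averaging, there are signs $\epsilon\in\{\pm1\}^p$ with $|\Gamma\epsilon|\ge\|\Gamma\|_F$. Put $b=\Gamma\epsilon/\sqrt p$, $e=b/|b|$ and $\kappa=\|\Gamma\|_F^2/p$. Both $|b|$ and $\kappa$ are bounded below. Define
$$R_{\alpha\beta}=\prod_{j=1}^p\big(1+\mu_1\epsilon_j\chi_1(\xi_j)+\mu_2\chi_2(\xi_j)\big),\qquad\mu_1=\frac\beta{|b|},\quad\mu_2=\mu_1^2-\frac{2\alpha+\beta^2}\kappa .$$

For $(\alpha,\beta)$ in a small fixed square around the origin, every factor is a probability density with values in $[1/2,3/2]$. Under the tilted law, $X$ therefore still has a bounded Poincaré constant. The coordinate $\xi_j$ has mean $\mu_1\epsilon_j$ and variance $1+\mu_2-\mu_1^2$, so $z$ has mean $(\alpha,\beta e)$. By (4),
$$\big|E[R_{\alpha\beta}\psi(z)]-\psi(\alpha,\beta e)\big|\le Cp^{-1/2}\quad\text{on the square.}$$

Each coordinate of $E[\psi\mid\xi]$ is a polynomial of degree at most $2k$ in $\xi$. The difference above is thus a polynomial of degree at most $4k$ in $(\alpha,\beta)$, and all its coefficients have norm $O(p^{-1/2})$. Set
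$$h_0=\frac1{\sqrt{\ell!}}\sum_ac_a\,\partial_\alpha^a\partial_\beta^\ell R_{\alpha\beta}\Big|_{\alpha=\beta=0}.$$
Up to $O(p^{-1/2})$, the vector $E[h_0\psi]$ has components $c_ae^{\otimes\ell}$ at the indices $(a,\ell)$ and zero elsewhere. This gives the limit of $Q_f$. The value of $Eh_0$ follows from $ER_{\alpha\beta}=1$.

It remains to make the function bounded. For complex $|\alpha|=|\beta|=p^{-1/2}$, we have $E|R_{\alpha\beta}|^2\le(1+C/p)^p$. Cauchy's formula then gives $\|h_0\|_2\le Cp^{k/2}$.

By hypercontractivity [12, Section 3], polynomials $\Pi$ of degree at most $2k$ in $\xi$ satisfy $\|\Pi\|_4\le C\|\Pi\|_2$, with $C$ depending only on $k$ and the law of $\xi_1$. Hölder's inequality gives $\|\Pi\|_2\le C\|\Pi\|_1$, so $|E[h_0\Pi]|\le Cp^{k/2}\|\Pi\|_1$. By Hahn–Banach, some $h_1(\xi)$ with $|h_1|\le Cp^{k/2}$ has the same integrals as $h_0$ against all such $\Pi$. Take $h=E[h_1\mid X]$. $\square$

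The next argument is related to leave-one-out bounds for ridge regression [13].

**Lemma 5.** *For bounded $h$ and $\tau=E[h\psi]$,*
$$E\min_{v\in\mathbb R^n}\Big\{\Big|\sum_iv_i\psi(z_i)-\tau\Big|^2+|v|^2\Big\}\le\frac Bn,\qquad B=E[h^2(1+|\psi|^2)].$$

*Proof.* Put $\mathbf A_i=\mathbf I+\sum_{j\le i}\psi(z_j)\psi(z_j)^T$ and $b_i=\tau^T\mathbf A_i^{-1}\tau$. The minimum equals $b_n$. With $\psi=\psi(z_{i+1})$, the Sherman–Morrison formula gives
$$b_i-b_{i+1}\ge\frac{(\psi^T\mathbf A_i^{-1}\tau)^2}{1+|\psi|^2}.$$
Also $b_i=E[h(X_{i+1})\,\psi^T\mathbf A_i^{-1}\tau\mid\mathbf A_i]$. By Cauchy–Schwarz, $(Eb_i)^2\le B(Eb_i-Eb_{i+1})$. Unless $Eb_n=0$, this gives $1/Eb_{i+1}\ge1/Eb_i+1/B$ for $i<n$. Summing over $i$ proves the claim. $\square$

### A.2 Proof of Theorem 1

Part 1 and its centered version follow from Lemma 3(1) and (2), since $\tau_{00}=\sum_iv_i$.

For part 2, we may pass to a subsample and assume $p^k\ll n\ll p^{k+1}$. Suppose first that $\gamma<0$. Since $n$ eventually exceeds the dimension of $\psi$, some unit vector $v$ has $\sum_iv_i\psi(z_i)=0$. This vector has zero sum, and Lemma 3(1) gives $v^T\mathbf K_fv=\gamma+o_P(1)$.

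Otherwise, $\mathbf c^T\mathbf M_\ell\mathbf c<0$ for some $\mathbf c$ and some $\ell\in\{0,1\}$. Take $h$ from Lemma 4, so that $B\le Cp^k\ll n$ in Lemma 5. That lemma provides $v$ with $|v|=o_P(1)$ and $\sum_iv_i\psi(z_i)=E[h\psi]+o_P(1)$. Lemma 3(1) now gives
$$v^T\mathbf K_fv=\mathbf c^T\mathbf M_\ell\mathbf c+o_P(1).$$

In the centered case we take $c_0=0$ if $\ell=0$, so that $Eh=0$ and $\sum_iv_i=o_P(1)$. Replacing $v$ by $\mathbf Hv$ changes $\sum_iv_i\psi(z_i)$ by $o_P(1)$ and does not increase $|v|$. The conclusion is the same. $\square$

### A.3 Proof of Theorem 2

For part 1, apply the centered form of Theorem 1 to $f-(1-\varepsilon)g$ and $(1+\varepsilon)g-f$. If $\mathcal M_k^\circ(f)=\mathcal M_k^\circ(g)$, both have centered moment matrix $\varepsilon\mathcal M^\circ_k(g)\succ0$, so $\mathbf K_f\simeq\mathbf K_g$. Conversely, equivalence forces both centered moment matrices to be positive semidefinite for every $\varepsilon$. Letting $\varepsilon\to0$ gives equality.

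For part 2, the sample points are distinct w.h.p., so $\lambda\mathbf I$ is the matrix of the profile $\lambda1_{\{0\}}$. This profile affects only $\gamma$. By part 1, a suitable $\lambda$ exists exactly when
$$\sum_i(\omega_it_ie^{-t_i})\,t_i^{\,j}=m_{j+1}(g),\qquad0\le j\le2k-1 .$$
Since $\mathbf M_1(g)\succ0$, Gaussian quadrature [15] gives a positive measure $\sum_{i=1}^k\pi_i\delta_{t_i}$ with these moments and distinct real nodes. The centered block of $\mathbf M_0(g)$ is congruent to $\operatorname{diag}(\pi_it_i)$ through a Vandermonde matrix, so every $t_i>0$. Take $\omega_i=\pi_ie^{t_i}/t_i$. Uniqueness holds because a signed measure with at most $2k$ atoms vanishes if its first $2k$ moments do.

For part 3, the profile $-\sqrt s$ has $m_0=-1$ and
$$m_j=\frac1{2\sqrt\pi}\int_0^\infty t^{j-3/2}e^{-t}\,dt,\qquad j\ge1. \tag{7}$$
Both centered Hankel blocks are therefore positive definite. The binomial series gives $\sum_{j\ge1}m_j/j!=1$, so $\gamma=\sum_{j>k}m_j/j!>0$. The quadrature weight is proportional to $t^{-1/2}e^{-t}$, whose orthogonal polynomials are the $L_k^{(-1/2)}$. $\square$

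### A.4 Proof of Theorem 3

Let $\tau=E[\psi(z)\otimes\eta(Y)]$, and define $Q_f(\tau)$ by the same formula as before. Since $\eta$ is centered, $\tau_{00}=0$ and $ET_f=E[f(1-w)\,l(Y,Y')]$. Apply Lemma 3(2) to each coordinate of $E[\eta\mid X]$ and sum. This gives
$$|ET_f-Q_f(\tau)|\le C\big(p^{-1/2}|\tau|^2+\rho|\tau|+\rho^2\big). \tag{8}$$

Call $f$ *flat* if $m_1=\dots=m_{2k}=0$. We claim that
$$\operatorname{Var}T_f\le C\sigma\rho^2\ \text{ for flat }f,\qquad\operatorname{Var}T_f\le C\sigma(|\tau|^2+\rho^2+\sigma)\ \text{ for every }f. \tag{9}$$
If $f$ is flat, then $\|f(1-w)-m_0\|_4\le Cp^{-k-1/2}$. Constants do not affect the U-statistic $T_f$, so its variance is at most $C\nu^2p^{-2k-1}/n\le C\sigma\rho^2$.

If $f$ is Gaussian, replace its kernel by the doubly centered population version $\tilde f$, which leaves $T_f$ unchanged. We have $\|\tilde f\|_4\le Cp^{-1/2}$, and the product $\mathcal K=\tilde f\,l$ is a positive semidefinite kernel. Only the term $\mathbf K_f(i,j)\mathbf L_{ij}$ contributes to the first Hoeffding projection. Viewing $\mathcal K$ as a positive integral operator,
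$$\|\mathcal K1\|_2^2\le\|\mathcal K\|_{\mathrm{HS}}\langle1,\mathcal K1\rangle\le C\nu p^{-1/2}ET_f .$$
The higher projections contribute at most $C\nu^2/(n^2p)$ to the variance. Thus $\operatorname{Var}T_f\le C\sigma(ET_f+\sigma)$, and (8) gives the claim. By Vandermonde's determinant, every profile is a flat profile plus a linear combination of $e^{-s},\dots,e^{-2ks}$. This proves (9).

For a data-dependent $f_n$, expand $f_n-f$ to order $2k+1$ at $1$. The coefficients are $o_P(1)$, and the remainder is $o_P(1)|w_{ij}|^{2k+2}$ uniformly over $i\ne j$. By (5), (8) and (9),
$$T_{f_n}-T_f=o_P(|\tau|^2+\rho^2+\sigma).$$
This error is negligible in both parts below.

*Part 1.* The assumption on $n$ says that $\rho^2=o(\sigma)$. Since $f-g$ is flat, (8) and (9) give $T_f-T_g=o_P(|\tau|^2+\sigma)$. Together with (2), they also give
$$c|\tau|^2\le T_g+o(|\tau|^2)+O_P(\sqrt\sigma\,|\tau|+\sigma).$$
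Hence $|\tau|^2=O_P(\sigma+|T_g|)$, which proves the first assertion.

The symmetric matrices with zero diagonal and zero row sums form an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. Schur orthogonality gives
$$E_\pi(T_f^\pi)^2=\frac{2\,|\mathbf C^{\mathbf K}|^2|\mathbf C^{\mathbf L}|^2}{(n(n-3))^3}.$$
Here $|\mathbf C^{\mathbf L}|^2=O_P(n^2\nu^2)$, and
$$|\mathbf C^{\mathbf K}|^2\le\min_b\sum_{i\ne j}(\mathbf K_f(i,j)-b)^2=O_P(n^2/p).$$
For $f-g$ or $f_n-g$, the last bound improves to $o_P(n^2/p)$. This proves the other two assertions.

To obtain the statement about p-values, let $B_p\to\infty$ sufficiently slowly. On the event $|T_g|\le B_p\sigma$, the observed statistics differ by $o_P(\sigma)$. The p-values then differ by at most $o_P(1)$ plus the permutation mass of an interval of length $o(\sigma)$. On the complementary event, they are both $o_P(1)$ or both $1-o_P(1)$.

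*Part 2.* Choose $\ell$ and $\mathbf c$, with $c_0=0$ if $\ell=0$, such that $\mathbf c^T\mathbf M_\ell(f)\mathbf c\ne\mathbf c^T\mathbf M_\ell(g)\mathbf c$. Lemma 4 gives $h$ with $Eh=0$ and $|h|\le Bp^{k/2}$ for a constant $B$. Let $Y\in\{\pm1\}$ satisfy $E[Y\mid X]=h/(Bp^{k/2})$, and take $\eta(Y)=Y$.

Both $\sigma$ and $\rho^2$ are $o(p^{-k})$, so (8) and (9) give
$$B^2p^k\,T_f\to\mathbf c^T\mathbf M_\ell(f)\,\mathbf c\quad\text{in probability.}$$
The same holds for $g$, with a positive limit. This proves the first claim. If $f$ is a mixture of fewer than $k$ Gaussians, the $k\times k$ matrix $\mathbf M_1(f)$ is singular, and we take $\mathbf c$ to be a nonzero vector in its kernel. $\square$

### A.5 Proof of Theorem 4

*Part 1.* By (5), $\max(\mathbf D)/\sqrt{2p}\to1$ in probability. The profile $c-\sqrt s$ has $m_0=c-1$ and a positive definite centered moment matrix. By the Schur complement, its full moment matrix is positive definite for $c>b_k$ and indefinite for $c<b_k$, where
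$$b_k=1+\mathbf m^T\big[(m_{a+b})_{1\le a,b\le k}\big]^{-1}\mathbf m,\qquad\mathbf m=(m_1,\dots,m_k)^T .$$
Theorem 1 therefore gives $c_n^*/\sqrt{2p}\to b_k$.

To evaluate $b_k$, put $d\mu=t^{1/2}e^{-t}dt/(2\sqrt\pi)$. By (7), $b_k-1$ is the squared norm of the functional $P\mapsto\int t^{-1}P\,d\mu$ on polynomials of degree less than $k$ in $L^2(\mu)$. The orthogonal polynomials are $L_j^{(1/2)}=\sum_{i\le j}L_i^{(-1/2)}$. The functional equals $1/2$ on each of them, and their squared norms are $\Gamma(j+\frac32)/(2\sqrt\pi\,j!)$. The resulting sum telescopes:
$$b_k=1+\sum_{j<k}\frac{\sqrt\pi\,j!}{2\,\Gamma(j+\frac32)}=\frac{\sqrt\pi\,k!}{\Gamma(k+\frac12)}=4^k\Big/\binom{2k}k .$$

*Part 2.* By homogeneity and continuity, $c_n^*=\sup\{v^T\mathbf Dv:\sum_iv_i=1\}$. Write $\mathbf u=(u_i)$, with average $\bar u$. Use $\sqrt{1-w}=1-w/2+O(w^2)$, the bounds (5), and Lemma 2 with $\phi=x$. In operator norm,
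$$\mathbf D/\sqrt{2p}=\mathbf J-\mathbf I-\tfrac12(\mathbf u\mathbf 1^T+\mathbf 1\mathbf u^T)+o_P(1).$$
We must therefore maximize $1-\mathbf u^Tv-(1+o_P(1))|v|^2$ subject to $\sum_iv_i=1$. Since $\operatorname{Var}u=1/(2p)$ and $n^2\gg p$,
$$\frac{c_n^*}{\sqrt{2p}}=1-\bar u-\frac{1+o_P(1)}n+\frac{1+o_P(1)}4|\mathbf H\mathbf u|^2=1+(1+o_P(1))\frac n{8p}. \tag{10}$$

Next put $s_{ij}=\mathbf D_{ij}^2/(2p)$ and $\delta=\sqrt{2\log n/p}$. We claim that $\max s_{ij}=1+(2+o_P(1))\delta$. For fixed $a>0$, the chi-square and spherical densities give
$$P(\chi_p^2/p\ge1+a\delta)=n^{-a^2/2+o(1)},\qquad P\big(\cos\angle(X,X')\le-a\delta\big)=n^{-a^2+o(1)} .$$
Since $ps_{ij}\sim\chi^2_p$, a union bound proves the upper estimate.

For the lower estimate, w.h.p. $n^{1/2+o(1)}$ points have $|x_i|^2\ge1+\delta$. Given all the norms, their directions are independent and uniform. The $n^{1+o(1)}$ angles between them are then pairwise independent. By Chebyshev's inequality, for each $\varepsilon\in(0,1)$, w.h.p. one of these angles has cosine at most $-(1-\varepsilon)\delta$. That pair has $s_{ij}\ge1+(2-\varepsilon)\delta$, which proves the claim.

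Since $2\log n\sim\log p$, we conclude that
$$\frac{\max(\mathbf D)}{\sqrt{2p}}=1+(1+o_P(1))\sqrt{\frac{\log p}p}.$$
Comparing this with (10) gives the threshold $c=8$. $\square$
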